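# Rounding without the Dimension: Optimal Error Floors for Low-Precision SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradients are computed at quantized weights, stochastic gradient descent (SGD) converges only up to an error floor. For an $L$-smooth loss with $d$ parameters and grid step $\Delta$, Liu et al. (2025) bound this floor by $O(L^2d\Delta^2)$. We show that for their algorithm with stochastic rounding (SR), and under their assumptions, **the parameter count $d$ can be replaced by the effective rank of the Hessian**. No algorithm that queries the grid does better by more than a constant factor, and round-to-nearest can be worse by a factor of order $d$. We also determine the optimal dimension-free floor at every order of smoothness, and the optimal floor under every Schatten-norm bound on the Hessian. Only the nuclear norm removes the dimension. Under a Frobenius bound, the optimal dependence is $d^{1/3}$.

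## 1 Introduction

Low-precision training evaluates a network at rounded weights and backpropagates through rounded activations and gradients. Liu et al. (2025, Theorem 1) separate the two effects. For SR, batch size $b$ and learning rate $\eta\le 1/(4L)$, they prove

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le \frac{4D}{\eta T}+(2+4\eta L)L^2d\Delta^2+2\eta L\frac{\sigma^2}{b}. \tag{1}
$$

Here $D$ is the initial suboptimality, and $\sigma^2=\sigma_S^2+\sigma_Q^2$ collects the sampling and backward-rounding variances. Longer training reduces the first term and larger batches reduce the third. The middle term remains, and it grows linearly with the model size.

Is this growth real? The rounding error does have squared length of order $d\Delta^2$. Its direction is random, however, and a loss may be nearly flat in most directions. For a quadratic loss this is easy to exploit. For a general loss, the directions of high curvature can move with the rounding error, and Taylor remainders bring $d$ back.

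We show that **the floor of SR is controlled by the nuclear norm of the Hessian, however the Hessian varies from point to point**. Our contributions are as follows.

- **A dimension-free floor.** We replace the middle term of (1) by $\min\{d/4,\,9r_1/2\}L^2\Delta^2$, where $r_1\le d$ is the effective rank. The other two terms are halved, the learning rate may be four times larger, and the guarantee also covers the rounded weights. With a Lipschitz $q$-th derivative, the dimension-free floor improves to order $\Delta^{4q/(q+1)}$ (Theorem 1).
- **Every Schatten norm.** If $r_\alpha$ is the effective rank in the Schatten $\alpha$-norm, large-batch SGD without master weights has a floor of order $L^2\Delta^2r_\alpha^{2/(\alpha+1)}d^{(\alpha-1)/(\alpha+1)}$ (Theorem 2).
- **Matching lower bounds.** These floors are optimal up to constants, even among algorithms given the exact loss and gradient at every grid point (Theorem 3).

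## 2 Related Works

### 2.1 Mixed-Precision Training

Gupta et al. (2015) trained networks by applying SR to the updates, and Chen et al. (2020) analyzed the variance of quantized backpropagation. Tang et al. (2025) study adaptive optimizers under floating-point error. Wang and Mahoney (2026) derive scaling laws for SR in random-feature regression.

Besides (1), the closest nonconvex guarantee is that of Nikdan et al. (2026), who remove master weights by error feedback. Their floor is proportional to $L^2$ times the total rounding variance, so it is again of order $L^2d\Delta^2$.

Li and De Sa (2019) obtain dimension-free bounds for strongly convex problems from $\ell_1$ bounds on gradients and gradient differences. Their $\ell_2\to\ell_1$ Lipschitz constant can equal $L\sqrt d$ even for a rank-one Hessian.

### 2.2 Quantization-Aware Training

Li et al. (2017) prove convex error floors with and without master weights. Eamaz (2026) analyzes straight-through training of wide networks and of last layers.

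The idea that the Hessian trace measures sensitivity to quantization appears in Dong et al. (2020). Kwun et al. (2025) show that SR raises a quadratic loss by $\frac12\operatorname{tr}(H\Sigma)$, where $\Sigma$ is the covariance of the rounding error $e$. For general losses their expansion has a remainder $O(\mathbb E\|e\|^3)$, which depends on $d$. Effective dimensions of the Hessian are also used in zeroth-order optimization (Yue et al., 2023).

Our upper bounds combine classical tools: Stein kernels (Stein, 1986), the variance inequalities of Cacoullos (1982) and Efron and Stein (1981), Skorokhod's embedding, and the derivative inequalities of Landau (1913) and Kolmogorov (1939).

### 2.3 Stochastic Rounding

**Definition 1 (SR and RTN).** For $x=\Delta(k+\lambda)$ with $k\in\mathbb Z$ and $0\le\lambda<1$, SR returns $\mathbb Q_\Delta(x)=\Delta(k+1)$ with probability $\lambda$, and $\Delta k$ otherwise. Coordinates are rounded independently, with fresh randomness at each call. Round-to-nearest (RTN) returns the closest grid point and breaks ties upwards.

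**Definition 2 ($\Delta$-Noise).** A random vector is a $\Delta$-noise if its coordinates are independent, have mean zero, and each lie in a fixed interval of length $\Delta$.

For fixed $w$, the SR error $e=\mathbb Q_\Delta(w)-w$ is a $\Delta$-noise with $\mathbb E\|e\|^2\le d\Delta^2/4$.

## 3 A Framework for SGD on a Grid

Let $f:\mathbb R^d\to\mathbb R$ be the expected loss. At step $t$, the forward and backward passes share one copy $\widehat w_t\in\Delta\mathbb Z^d$ of the weights. They return a mini-batch estimate $\tilde G_t$ of $\nabla f(\widehat w_t)$, with SR applied to activations and gradients in the backward pass.

**Definition 3 (SGD with Master Weights).** The algorithm of Liu et al. (2025), with SR for the weights, is

$$
\widehat w_t=\mathbb Q_\Delta(w_t),\qquad w_{t+1}=w_t-\eta\tilde G_t .
$$

**Definition 4 (SGD without Master Weights).** Following Gupta et al. (2015), start on the grid and set

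$$
\widehat w_t=w_t,\qquad w_{t+1}=\mathbb Q_\Delta(w_t-\eta\tilde G_t).
$$

**Definition 5 (Grid Algorithm).** A grid algorithm is any randomized procedure with output in $\mathbb R^d$ whose output distribution depends on $f$ only through the values of $f$ and $\nabla f$ on $\Delta\mathbb Z^d$. It may know all problem constants, and its running time is unrestricted.

## 4 Convergence Analysis

We bound the bias and the variance caused by weight rounding, and then insert both into a descent argument.

**Assumption 1 (Smoothness and Boundedness).** The gradient of $f$ is $L$-Lipschitz, and $D=f(w_0)-\inf f$ is finite.

The Hessian then exists almost everywhere. Let $\|H\|_{S_\alpha}$ be the $\ell_\alpha$ norm of the singular values of $H$. For $1\le\alpha<\infty$, an *effective rank* is any $r_\alpha\in[1,d]$ such that

$$
\|\nabla^2f(w)\|_{S_\alpha}\le L\,r_\alpha^{1/\alpha}\quad\text{for almost every }w. \tag{2}
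$$

This adds no hypothesis, because $r_\alpha=d$ is always valid. We write $\tau=Lr_1$ for the bound on the nuclear norm.

For example, take the cross-entropy $f(w)=\log\sum_i e^{w_i}-\langle y,w\rangle$, where $y$ is a probability vector. One may take $L=1/2$ and $r_1=2$ in every dimension $d\ge2$. Yet each diagonal Hessian entry equals $1/4$ somewhere, so any fixed matrix dominating all the Hessians has trace at least $d/4$. The pointwise form of (2) therefore matters.

To cover smoother losses, let $L_q\in(0,\infty]$ be a Lipschitz constant of $\nabla^qf$ in operator norm, with $L_1=L$ and $L_q=\infty$ if none exists. Set

$$
\Gamma_p=\min_{1\le q\le p}L_q^{1/(q+1)}(\tau\Delta^2)^{q/(q+1)} .
$$

In particular, $\Gamma_1^2=L\tau\Delta^2$.

### 4.1 Bias from Weight Quantization

We first control the loss itself.

**Lemma 1 (Loss Shift under Rounding).** Let $z\in\mathbb R^d$.

(a) Every $\Delta$-noise $e$ satisfies

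$$
|\mathbb Ef(z+e)-f(z)|\le K_1\tau\Delta^2,\qquad K_1=\tfrac9{16}.
$$

(b) If $e$ is an SR error and $1<\alpha<\infty$, then

$$
|\mathbb Ef(z+e)-f(z)|\le K_\alpha Lr_\alpha^{1/\alpha}\Delta^2\left(\frac{\mathbb E\|e\|^2}{\Delta^2}\right)^{1-1/\alpha},\qquad K_\alpha=\frac\alpha2+\frac{\alpha}{\alpha-1}.
$$

Rounding one coordinate at a time would involve diagonal Hessian entries at $d$ different points, and (2) does not control their sum. The proof in Appendix A moves all coordinates together, so that the entries come from a single Hessian.

**Lemma 2 (Dimension-Free Gradient Bias).** For every $\Delta$-noise $e$, every $w$ and every $p\ge1$,

$$
\|\mathbb E\nabla f(w+e)-\nabla f(w)\|\le\tfrac32\Gamma_p .
$$

The proof in Appendix B holds the law of $e$ fixed and varies the base point. By Lemma 1, the bias is then the gradient of a smooth function that is small everywhere.

### 4.2 Variance from Weight Quantization

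The rounded weights are shared by the whole mini-batch, so their variance is not divided by $b$ and needs its own bound. For a random vector $X$, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 3 (Dimension-Free Gradient Variance).** For every $\Delta$-noise $e$ and every $w$,

$$
\operatorname{Var}\nabla f(w+e)\le\tfrac94L\tau\Delta^2,\qquad \mathbb E\|\nabla f(w+e)-\nabla f(w)\|^2\le\tfrac92L\tau\Delta^2 .
$$

The proof is in Appendix C.

### 4.3 Convergence Theorems

We use the same noise model as Liu et al. (2025).

**Assumption 2 (Mini-Batch Noise).** Given the history up to and including $\widehat w_t$, the estimate $\tilde G_t$ has mean $\nabla f(\widehat w_t)$ and variance at most $\sigma^2/b$.

**Theorem 1 (Dimension-Free Convergence).** Under Assumptions 1 and 2, SGD with master weights and $0<\eta\le1/L$ satisfies

$$
\begin{aligned}
&\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla f(w_t)\|^2+(1-\eta L)\|\nabla f(\widehat w_t)\|^2\Big]\\
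&\qquad\le\frac{2D}{\eta T}+\min\Big\{\frac d4,\frac{9r_1}2\Big\}L^2\Delta^2+\eta L\frac{\sigma^2}b .
\end{aligned}\tag{3}
$$

For every $p\ge1$, it also satisfies

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{2D}{\eta T}+\frac94\Gamma_p^2+\eta L\Big(\frac94L\tau\Delta^2+\frac{\sigma^2}b\Big). \tag{4}
$$

In (3), $r_1$ may be replaced by $\frac1{LT}\sum_{t<T}\mathbb E\,\tau(w_t)$, where $\tau(w)$ is the essential supremum of $\|\nabla^2f\|_{S_1}$ on the open ball of radius $3\sqrt d\,\Delta$ about $w$.

Every term on the right of (3) improves on its counterpart in (1). The floor is smaller by a factor of at least $\max\{8,\,4d/(9r_1)\}$, and only curvature near the trajectory matters.

With $\eta=1/(L\sqrt T)$, the right side of (4) tends to $\frac94\Gamma_p^2$. The floor is thus $O(\Delta^{8/3})$ for a Lipschitz Hessian and $O(\Delta^3)$ for a Lipschitz third derivative, with no dependence on $d$. The algorithm does not need to know $\tau$ or $p$.

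The nuclear norm can be large when other Schatten norms are small. For that case, define

$$
\Psi_\alpha=L^2\Delta^2\,r_\alpha^{2/(\alpha+1)}\,d^{(\alpha-1)/(\alpha+1)} .
$$

Thus $\Psi_1=L^2\Delta^2r_1$ and $\Psi_2=L^2\Delta^2r_2^{2/3}d^{1/3}$. As $\alpha\to\infty$, $\Psi_\alpha$ tends to the scale $L^2\Delta^2d$ of (1).

**Theorem 2 (Convergence under Any Schatten Bound).** Under Assumptions 1 and 2, SGD without master weights and with $\eta=1/L$ satisfies, for every $1\le\alpha<\infty$,

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{4LD}T+8K_\alpha^2\Psi_\alpha+\frac{3\sigma^2}b .
$$

For $\alpha=1$, the right side can be replaced by $2LD/T+\frac98L\tau\Delta^2+\sigma^2/b$.

Both theorems are proved in Appendix D.

## 5 Lower Bounds

**Theorem 3 (Optimality of the Floors).** Fix $L,\Delta>0$ and a grid algorithm with output $w_{\rm out}$.

(a) Let $1\le\alpha<\infty$ and $1\le r_\alpha\le d$. Some $f$ satisfying Assumption 1 and (2) has

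$$
\mathbb E\|\nabla f(w_{\rm out})\|^2\ge c_\alpha\Psi_\alpha .
$$

(b) Let $\tau\ge L$, $L_2,\dots,L_p>0$ and $d\ge(\tau\Delta/\Gamma_p)^2$. Some convex $f$ satisfying Assumption 1, with these constants, has

$$
\mathbb E\|\nabla f(w_{\rm out})\|^2\ge c'_p\Gamma_p^2 .
$$

The constants $c_\alpha,c'_p>0$ depend only on $\alpha$ and $p$, respectively.

The proof is in Appendix E. Part (a) matches Theorem 2 for all $d$ and $r_\alpha$, and it matches (3) when $\alpha=1$. Part (b) matches (4), so the exponent $4q/(q+1)$ is the best possible in a dimension-free bound.

Part (a) also shows that quadratic models are misleading here. For a quadratic loss, the mean squared gradient error under SR is at most $\|\nabla^2f\|_{S_2}^2\Delta^2/4$. For general losses, no Schatten norm with $\alpha>1$ gives a dimension-free floor, whichever grid algorithm is used.

Finally, the rounding rule matters. The floor proved by Liu et al. is four times smaller for RTN than for SR. At low effective rank, the comparison reverses.

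**Proposition 1 (RTN Retains the Dimension).** There are a convex quadratic with $r_1=1$ and a starting point with the following property. SGD with master weights, RTN, exact gradients and any $\eta\le1/(4L)$ satisfies, for all $t$,

$$
\|\nabla f(w_t)\|^2\ge\frac{L^2d\Delta^2}{256},\qquad\|\nabla f(\widehat w_t)\|^2\ge\frac{L^2d\Delta^2}{16}.
$$

*Proof.* Take $f(w)=\frac L{2d}\langle\mathbf 1,w-\frac\Delta4\mathbf 1\rangle^2$ and $w_0=\frac\Delta2\mathbf 1$. Since $\nabla f(x\Delta\mathbf 1)=L(x-\frac14)\Delta\mathbf 1$, the iterates have the form $w_t=x_t\Delta\mathbf 1$. On $[\frac12,\frac9{16}]$, a step lowers $x_t$ by $\frac34\eta L\le\frac3{16}$. On $[\frac5{16},\frac12)$, it raises $x_t$ by $\frac14\eta L\le\frac1{16}$. Hence $x_t\in[\frac5{16},\frac9{16}]$ and $\widehat w_t\in\{0,\Delta\mathbf 1\}$ for all $t$, which gives both bounds. ∎

## 6 Practical Implications

### 6.1 Bits and Batch Size

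With $B$ bits and a fixed range, $\Delta\propto2^{-B}$. To certify a given floor, (1) asks for one more bit whenever the model grows fourfold. Theorem 1 asks for one more bit only when $r_1$ grows fourfold. Its proof applies unchanged to nonuniform scalar grids with gaps at most $\Delta$, provided no weight overflows.

Liu et al. showed that batch size can compensate for low precision in backpropagation. By Theorem 2, it can also compensate for the absence of master weights. Once $b\ge\sigma^2/\Psi_\alpha$ and $T\ge LD/\Psi_\alpha$, the guarantee is within a constant of the optimal floor $\Psi_\alpha$.

### 6.2 Rounding the Forward Activations

Bound (1) requires exact forward activations. Lemma 1 allows them to be rounded too. Let $\ell(w,a;x,y)$ be the loss on a sample when an offset $a_l$ is added to the input of each linear layer $l$, so that $f(w)=\mathbb E\,\ell(w,0;x,y)$.

Suppose the input of layer $l$ is rounded by SR with step $\Delta_l$, with error $e_l$. A backward pass that reuses the rounded activations and treats rounding as the identity computes $\nabla_w\ell(\widehat w,e;x,y)$, up to zero-mean backward noise.

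**Corollary 1 (Fully Quantized Passes).** Suppose that Assumption 1 holds and $\ell$ is $L$-smooth in $w$. Suppose also that, in each $a_l$, $\ell$ has a Lipschitz gradient and a Hessian of nuclear norm at most $\tau_l$. These conditions on $\ell$ are required for all values of its other arguments. If $\tilde G_t$ has conditional variance at most $\sigma^2/b$, then SGD with master weights and $\eta\le1/L$ satisfies

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{2D}{\eta T}+9L\tau\Delta^2+\frac92L\sum_l\tau_l\Delta_l^2+\eta L\frac{\sigma^2}b .
$$

The proof is in Appendix F.

## 7 Conclusion

With SR, the error floor of low-precision SGD is $O(L\tau\Delta^2)$, where $\tau$ bounds the nuclear norm of the Hessian. This order is optimal, and the same algorithm adapts optimally to higher smoothness in high dimension. Under any other Schatten bound a power of $d$ is unavoidable, and large-batch SGD without master weights attains the best power.

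## Limitations

- **Size of the gain.** If $r_1$ is of order $d$, (3) improves (1) only by constants. We report no experiments and do not estimate effective ranks of language models.
- **Scope of optimality.** The lower bounds concern the floor, up to constants, and not the dependence on $T$ or $b$. They assume black-box access on a fixed grid. For $p\ge2$, they also require the dimension condition of Theorem 3(b).
- **Training model.** We do not treat clipping, nonsmooth losses or adaptive optimizers.

## A Proof of Lemma 1

In Appendices A–C we take $\Delta=1$, by replacing $f$ with $f(\Delta\,\cdot)/\Delta^2$. We may also assume that $f$ is infinitely differentiable. Convolution with a smooth, compactly supported probability density preserves (2) and the constants $L_q$, because norms are convex. As the support shrinks, the function and its gradient converge locally uniformly. All noises are bounded, so the inequalities pass to the limit. The three lemmas do not use that $f$ is bounded below.

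For a symmetric matrix $H$ and an index set $I$, Hölder's inequality for Schatten norms, applied against a diagonal sign matrix supported on $I$, gives

$$
\sum_{i\in I}|H_{ii}|\le|I|^{1-1/\alpha}\|H\|_{S_\alpha}. \tag{5}
$$

**Step 1: A bounded Stein kernel.** Let $u$ be uniform on $[-\frac12,\frac12]^d$ and independent of $e$, and put $\xi=e+u$. Fix $i$. Since $e_i$ has mean zero, it lies in $[a,a+1]$ for some $a\in[-1,0]$.

The density of $\xi_i$ is $\rho(x)=\mathbb P(|x-e_i|\le\frac12)$, supported in $[a-\frac12,a+\frac32]$. For $x\le a+\frac12$, it equals $\mathbb P(e_i\le x+\frac12)$ and is nondecreasing. For $x\ge a+\frac12$, it equals $\mathbb P(e_i\ge x-\frac12)$ and is nonincreasing. Define

$$
\phi(x)=\int_x^\infty y\rho(y)\,dy=-\int_{-\infty}^xy\rho(y)\,dy .
$$

The first expression is nonnegative for $x\ge0$ and the second for $x\le0$. By monotonicity of $\rho$,

$$
\begin{aligned}
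\phi(x)&\le\rho(x)\int_{a+1/2}^{a+3/2}\max(y,0)\,dy\le\rho(x)&&\text{if }x\ge a+\tfrac12,\\
\phi(x)&\le\rho(x)\int_{a-1/2}^{a+1/2}\max(-y,0)\,dy\le\rho(x)&&\text{if }x\le a+\tfrac12 .
\end{aligned}
$$

Hence $\phi=\kappa_i\rho$ for a function $\kappa_i$ with values in $[0,1]$. Integration by parts gives

$$
\mathbb E[\xi_ig(\xi_i)]=\mathbb E[\kappa_i(\xi_i)g'(\xi_i)]
$$

for smooth $g$. The same identity holds for $u_i$, with the kernel $\frac12(\frac14-x^2)\in[0,\frac18]$.

**Step 2: Part (a).** By independence of the coordinates,

$$
\begin{aligned}
\mathbb Ef(z+\xi)-f(z)&=\int_0^1\sum_i\mathbb E[\xi_i\,\partial_if(z+t\xi)]\,dt\\
&=\int_0^1t\,\mathbb E\sum_i\kappa_i(\xi_i)\,\partial_{ii}f(z+t\xi)\,dt .
\end{aligned}
$$

By (5), this has absolute value at most $\tau/2$. The same computation for $u$ gives

$$
|\mathbb Ef(z'+u)-f(z')|\le\tau/16\quad\text{for every }z'. \tag{6}
$$

Apply (6) at $z'=z+e$, conditionally on $e$. The triangle inequality gives the bound $\tau/2+\tau/16=9\tau/16$.

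**Step 3: Embedding for part (b).** Now $e_i$ takes values in $\{-\lambda_i,1-\lambda_i\}$. Take independent standard Brownian motions $B_i$. Let $\zeta_i$ be the first time that $B_i$ hits this pair, and put $X_i(t)=B_i(t\wedge\zeta_i)$. Then $X(\infty)$ has the law of $e$, and $\mathbb E\zeta_i=\lambda_i(1-\lambda_i)=\mathbb Ee_i^2$. Since $X$ is bounded, Itô's formula gives

$$
\mathbb Ef(z+e)-f(z)=\frac12\,\mathbb E\int_0^\infty\sum_{i:\,\zeta_i>t}\partial_{ii}f(z+X(t))\,dt .
$$

Put $\theta=1-1/\alpha$ and $J(t)=\sum_i\mathbb P(\zeta_i>t)$. By (5) and Jensen's inequality, the absolute value is at most

$$
\tfrac12Lr_\alpha^{1/\alpha}\int_0^\infty J(t)^\theta dt .
$$

**Step 4: Exit times.** Let $V=\mathbb E\|e\|^2$. Markov's inequality gives $J(t)\le V/t$. From any point of a unit interval, the mean exit time is at most $1/4$. The probability of surviving a further time $1/2$ is therefore at most $1/2$. By the Markov property, $J(t)\le2^{2-j}V$ whenever $t\ge j/2$ and $j\ge1$. Thus

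$$
\int_0^\infty J(t)^\theta dt\le V^\theta\Big(\frac{2^{\theta-1}}{1-\theta}+\frac{2^{\theta-1}}{1-2^{-\theta}}\Big)\le V^\theta\Big(\alpha+\frac2\theta\Big)=2K_\alpha V^\theta ,
$$

where we used $1-2^{-\theta}\ge\theta/2$. ∎

## B Proof of Lemma 2

Keep the law of $e$ fixed and define $h(z)=\mathbb Ef(z+e)-f(z)$ for all $z$. The bias is $\nabla h(w)$. By Lemma 1(a), $|h|\le M:=9\tau/16$. Also, $\nabla^qh$ is $2L_q$-Lipschitz. Let $v$ be a unit vector in the direction of $\nabla h(w)$.

**Step 1: The case $q=1$.** For $t>0$, smoothness gives

$$
2M\ge h(w+tv)-h(w-tv)\ge2t\|\nabla h(w)\|-2Lt^2 .
$$

Taking $t=\sqrt{M/L}$ yields Landau's inequality

$$
\|\nabla h(w)\|\le2\sqrt{LM}, \tag{7}
$$

which holds for any $2L$-smooth $h$ with $|h|\le M$. Here the right side is $\frac32\sqrt{L\tau}$.

**Step 2: The case $q\ge2$.** Kolmogorov's (1939) inequality implies the following. If $\varphi:\mathbb R\to\mathbb R$ satisfies $|\varphi|\le M$ and $\varphi^{(q)}$ is $M'$-Lipschitz, then

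$$
|\varphi'|\le\tfrac\pi2M^{q/(q+1)}(M')^{1/(q+1)} .
$$

Apply this to $\varphi(t)=h(w+tv)$ with $M'=2L_q$. The coefficient of $L_q^{1/(q+1)}\tau^{q/(q+1)}$ is

$$
\frac\pi2\cdot\frac9{16}\Big(\frac{32}9\Big)^{1/(q+1)}\le\frac\pi2\cdot\frac9{16}\Big(\frac{32}9\Big)^{1/3}<\frac32 .
$$

Taking the minimum over $q\le p$ proves the lemma. ∎

## C Proof of Lemma 3

**Step 1: The smoothed noise.** Use $u,\xi,\phi,\rho$ from Appendix A, and let $\xi_i'$ be an independent copy of $\xi_i$. For smooth scalar $g$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\operatorname{Var}g(\xi_i)&=\mathbb E\big[(g(\xi_i)-g(\xi_i'))^2\,1_{\xi_i'<\xi_i}\big]\\
&\le\int g'(x)^2\,\mathbb E\big[(\xi_i-\xi_i')1_{\xi_i'<x<\xi_i}\big]\,dx .
\end{aligned}
$$

The inner expectation is $\phi(x)\mathbb P(\xi_i'<x)+\phi(x)\mathbb P(\xi_i>x)=\phi(x)\le\rho(x)$. Hence $\operatorname{Var}g(\xi_i)\le\mathbb Eg'(\xi_i)^2$.

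The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected one-variable conditional variances. Applying it to each component of $\nabla f$ gives

$$
\operatorname{Var}\nabla f(w+\xi)\le\mathbb E\|\nabla^2f(w+\xi)\|_{S_2}^2\le L\tau .
$$

**Step 2: Removing the smoothing.** Let $Z=\mathbb E[\nabla f(w+\xi)\mid e]$. Conditional expectation does not increase variance, so $\operatorname{Var}Z\le L\tau$.

By (6), inequality (7) applies to $z\mapsto\mathbb Ef(z+u)-f(z)$ with $M=\tau/16$. At $z=w+e$, it gives $\|Z-\nabla f(w+e)\|\le\frac12\sqrt{L\tau}$. Therefore

$$
\sqrt{\operatorname{Var}\nabla f(w+e)}\le\sqrt{L\tau}+\tfrac12\sqrt{L\tau}.
$$

This is the first claim. Adding the squared bias from Lemma 2 with $p=1$ gives the second. ∎

**Locality.** Run the proofs of Lemma 1(a), Lemma 2 with $p=1$, and Lemma 3 with $\tau(w)\le dL$ in place of $\tau$. Each use of (7) has $t\le\frac34\sqrt d$. The noises add a displacement of at most $\|e\|+\|u\|\le\frac32\sqrt d$. The nuclear-norm bound is therefore used only within distance $\frac94\sqrt d$ of $w$, which leaves room for the mollifier inside the ball of radius $3\sqrt d$. Thus Lemma 3 holds with $\tau(w)$. If $\tau(w)=0$, then $f$ is affine on the ball and the claim is immediate.

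## D Proofs of Theorems 1 and 2

**Step 1: Descent.** We use the standard inequality for biased SGD (see Ajalloeian and Stich, 2020). Let $G$ have mean $\mu$ and variance at most $V$. Smoothness and the identity $2\langle x,\mu\rangle=\|x\|^2+\|\mu\|^2-\|x-\mu\|^2$ give

$$
\begin{aligned}
&\|\nabla f(w)\|^2+(1-\eta L)\|\mu\|^2\\
&\qquad\le\frac2\eta\big(f(w)-\mathbb Ef(w-\eta G)\big)+\|\mu-\nabla f(w)\|^2+\eta LV .
\end{aligned}\tag{8}
$$

The iterates have finite second moments by induction, so all expectations below are finite.

**Step 2: Proof of (3).** Condition on the history including $\widehat w_t$. Apply (8) with $\mu=\nabla f(\widehat w_t)$ and $V=\sigma^2/b$, and then average over the rounding of $w_t$.

By smoothness, $\mathbb E\|\mu-\nabla f(w_t)\|^2\le L^2d\Delta^2/4$. By Lemma 3, the same quantity is at most $\frac92L^2r_1\Delta^2$. By the local form of Lemma 3, it is also at most $\frac92L\Delta^2\,\mathbb E\tau(w_t)$. Sum over $t$ and divide by $T$. The loss differences telescope to at most $D$, which proves (3) and its local version.

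**Step 3: Proof of (4).** Condition instead on the history before $w_t$ is rounded. Lemma 2 gives $\|\mu-\nabla f(w_t)\|^2\le\frac94\Gamma_p^2$. Lemma 3 and the law of total variance allow $V=\frac94L\tau\Delta^2+\sigma^2/b$. Drop the nonnegative term $(1-\eta L)\|\mu\|^2$ from (8) and telescope. This completes the proof of Theorem 1. ∎

**Step 4: Rounding the iterate.** For Theorem 2, put $\theta=1-1/\alpha$, $\nu=\sigma^2/b$ and $y_t=w_t-\tilde G_t/L$. The SR variance of a scalar is at most $\Delta$ times its distance to the grid. Since $w_t$ lies on the grid, we obtain, as in Li et al. (2017),

$$
\mathbb E\big[\|w_{t+1}-y_t\|^2\mid w_t,\tilde G_t\big]\le\frac{\Delta\|\tilde G_t\|_1}L\le\frac{\Delta\sqrt d\,\|\tilde G_t\|}L .
$$

Note that $\Psi_\alpha^{1-\theta/2}=(L\Delta)^{2-\theta}r_\alpha^{1/\alpha}d^{\theta/2}$. Lemma 1 therefore gives

$$
\mathbb Ef(w_{t+1})-\mathbb Ef(y_t)\le\frac{K_\alpha}L\,\Psi_\alpha^{1-\theta/2}\,\mathbb E\|\tilde G_t\|^\theta ,
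$$

where the last factor is $1$ if $\alpha=1$.

**Step 5: Telescoping.** Let $X=\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2$. Apply (8) with $\mu=\nabla f(w_t)$ and $\eta=1/L$, and combine it with Step 4. By Jensen's inequality, $\frac1T\sum_{t<T}\mathbb E\|\tilde G_t\|^\theta\le(X+\nu)^{\theta/2}$. Hence

$$
X\le\frac{2LD}T+\nu+2K_\alpha\Psi_\alpha^{1-\theta/2}(X+\nu)^{\theta/2}.
$$

For $\alpha=1$, this is the sharper bound stated in the theorem. In general, the weighted AM–GM inequality bounds the last term by

$$
\tfrac\theta2(X+\nu)+(2K_\alpha)^{2/(2-\theta)}\Psi_\alpha\le\tfrac12(X+\nu)+4K_\alpha^2\Psi_\alpha ,
$$

because $2K_\alpha\ge1$ and $\theta<1$. Rearranging proves Theorem 2. ∎

## E Proof of Theorem 3

It suffices to construct a finite family of admissible losses with two properties:

1. The members have the same values and gradients on the grid.
2. At every point of $\mathbb R^d$, the family average of $\|\nabla f\|^2$ is at least the claimed bound.

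The output then has the same law for every member, so at least one member satisfies the bound. Throughout, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

### E.1 Part (b)

**Step 1: A hidden perturbation.** On $\mathbb R^k$, let $\psi(x)=x_1\chi(4\|x\|^2)$. On the unit ball, the first two derivatives of $\|x\|^2$ have operator norm at most $2$, and the higher ones vanish. By the chain and product rules, each derivative of $\psi$ is therefore bounded independently of $k$.

Choose $a\in(0,\frac12]$, depending only on $p$, with $a\|\nabla^j\psi\|\le1$ for $2\le j\le p+1$. Define

$$
F_\pm(x)=\tfrac12\|x\|^2\pm a\psi(x).
$$

Both functions are convex and bounded below. Their derivatives of orders $2,\dots,p+1$ have norm at most $2$, and the functions coincide where $\|x\|^2\ge\frac12$. Since $\psi(x)=x_1$ for $\|x\|\le\frac12$, every $x$ satisfies

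$$
\tfrac12\big(\|\nabla F_+(x)\|^2+\|\nabla F_-(x)\|^2\big)=\|x\|^2+a^2\|\nabla\psi(x)\|^2\ge a^2 . \tag{9}
$$

**Step 2: Scaling.** Let $s=\tau\Delta^2/\Gamma_p=\max_{q\le p}(\tau\Delta^2/L_q)^{1/(q+1)}$. The hypotheses give $1\le s^2/\Delta^2\le d$. Put

$$
k=\lfloor s^2/\Delta^2\rfloor,\qquad R=\tfrac12\sqrt k\,\Delta\in[\tfrac s3,\tfrac s2],\qquad A=\frac{\tau\Delta^2}{2\cdot3^{p+1}} .
$$

Define $f_\pm(w)=AF_\pm(x)$, where $x_i=(w_i-\Delta/2)/R$ for $i\le k$. For $1\le q\le p$,

$$
\|\nabla^{q+1}f_\pm\|\le\frac{2A}{R^{q+1}}\le\frac{\tau\Delta^2}{s^{q+1}}\le L_q,\qquad\|\nabla^2f_\pm\|_{S_1}\le\frac{2Ak}{R^2}=\frac{8A}{\Delta^2}\le\tau .
$$

Every grid point has $\|x\|\ge1$, so $f_+$ and $f_-$ agree near the grid. By (9), their average squared gradient is everywhere at least $(aA/R)^2\ge a^2\,9^{-(p+1)}\Gamma_p^2$. ∎

### E.2 Part (a)

The case $\alpha=1$ is part (b) with $p=1$. Let $\alpha>1$. Below, $C$ denotes constants that depend only on $\alpha$. We build a function whose gradient is large near the grid and depends on hidden signs elsewhere.

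**Step 1: One block.** For an integer $m\ge1$, define $n,s>0$ by

$$
4n=m^{\alpha/(\alpha+1)},\qquad s^2=m^{(\alpha-1)/(\alpha+1)} .
$$

These choices give

$$
s^2=(4n)^{1-1/\alpha}\le4n\le m,\qquad(4n)^{1/\alpha}/\sqrt m=1/s. \tag{10}
$$

Fix an integer $j\ge\alpha/(\alpha-1)$ and let $\omega(t)=(2\sin^2\pi t)^j$. Then $|\omega'|^2\le C\omega$. Also $|\omega''|^\alpha\le C\omega$, because $(2j-2)\alpha\ge2j$. Fix a smooth $1$-periodic function $\gamma$ with $\gamma(t)=t$ on $[-\frac14,\frac14]$. For $x\in\mathbb R^m$, set

$$
N(x)=\sum_i\omega(x_i),\qquad Y(x)=\frac1{\sqrt m}\sum_i\gamma(x_i).
$$

Call a coordinate *far* if its distance to $\mathbb Z$ exceeds $\frac14$. A far coordinate has $\omega\ge1$, so at most $N(x)$ coordinates are far. All other coordinates have $\gamma'=1$ and $\gamma''=0$.

For signs $\epsilon\in\{\pm1\}^3$, define the bounded smooth function

$$
\begin{aligned}
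F_\epsilon={}&s^2\chi\Big(\frac N{2n}\Big)\Big[\sin\frac Ys+\epsilon_1\Big(1-\cos\frac Ys\Big)\Big]\\
&+s^2\Big(1-\chi\Big(\frac Nn\Big)\Big)\Big[\epsilon_2\sin\frac{x_1}s+\epsilon_3\cos\frac{x_1}s\Big].
\end{aligned}
$$

On $\mathbb Z^m$ we have $N=Y=0$. Hence $F_\epsilon=0$ and $\nabla F_\epsilon=s\nabla Y$ there, whatever the signs.

**Step 2: The Hessian.** On $\{N\le4n\}$, the bounds on $\omega$ and the count of far coordinates give

$$
\begin{aligned}
\|\nabla N\|&\le C\sqrt n,&\|\nabla^2N\|_{S_\alpha}&\le Cn^{1/\alpha},\\
\|\nabla Y\|&\le C,&\|\nabla^2Y\|_{S_\alpha}&\le Cn^{1/\alpha}/\sqrt m\le C/s .
\end{aligned}
$$

Each of the two cutoff factors therefore has gradient norm at most $C/\sqrt n$ and Hessian $S_\alpha$-norm at most $C(n^{-1}+n^{1/\alpha-1})$. By (10), these are at most $C/s$ and $C/s^2$.

Each bracket also has gradient norm at most $C/s$ and Hessian $S_\alpha$-norm at most $C/s^2$. All four factors are bounded, and $\|vv'^{\top}\|_{S_\alpha}=\|v\|\|v'\|$ for vectors $v,v'$. The product rule gives $\|\nabla^2F_\epsilon\|_{S_\alpha}\le C$ on this set.

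On $\{N>4n\}$, $F_\epsilon$ depends only on $x_1$, with second derivative at most $2$ in absolute value. Thus $\|\nabla^2F_\epsilon\|_{S_\alpha}\le C_*$ everywhere, for a constant $C_*$ depending only on $\alpha$.

**Step 3: The gradient.** The function $F_\epsilon$ is a sum of four terms with coefficients $1,\epsilon_1,\epsilon_2,\epsilon_3$. The average of $\|\nabla F_\epsilon\|^2$ over the signs is therefore the sum of their four squared gradient norms.

- If $N\ge2n$, the second cutoff equals $1$ and has zero gradient. The last two terms contribute $s^2(\cos^2\frac{x_1}s+\sin^2\frac{x_1}s)=s^2$.
- If $N\le2n$, the first cutoff equals $1$ and has zero gradient. The first two terms contribute $s^2\|\nabla Y\|^2$. At most $2n\le m/2$ coordinates are far, so $\|\nabla Y\|^2\ge\frac12$.

The average is thus at least $s^2/2$ everywhere.

**Step 4: Many blocks.** Let $k=\lfloor r_\alpha\rfloor$ and $m=\lfloor d/k\rfloor$. Choose disjoint blocks $w^{(1)},\dots,w^{(k)}$ of $m$ coordinates each, and define

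$$
f_\epsilon(w)=\frac{L\Delta^2}{C_*}\sum_{l=1}^kF_\epsilon\big(w^{(l)}/\Delta\big).
$$

The Hessian is block diagonal, with operator norm at most $L$ and $S_\alpha$-norm at most $Lk^{1/\alpha}\le Lr_\alpha^{1/\alpha}$. The eight functions are bounded and have the same values and gradients on the grid. Since $k\ge r_\alpha/2$ and $m\ge d/(2r_\alpha)$, their average squared gradient is everywhere at least

$$
\frac{L^2\Delta^2}{2C_*^2}\,k\,m^{(\alpha-1)/(\alpha+1)}\ge\frac{\Psi_\alpha}{8C_*^2}.
$$

This proves part (a). ∎

## F Proof of Corollary 1

Fix $\widehat w$ and a sample, and suppress the sample in the notation. Hold the resulting joint law of the activation errors $e=(e_l)_l$ fixed, and let $h(z)=\mathbb E\,\ell(z,e)-\ell(z,0)$.

Number the layers in their order of evaluation. Given $e_1,\dots,e_{l-1}$, the error $e_l$ is a $\Delta_l$-noise. Lemma 1(a), applied in the variable $a_l$, gives for every $z$

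$$
\big|\mathbb E\,\ell(z,e_1,\dots,e_l,0,\dots)-\mathbb E\,\ell(z,e_1,\dots,e_{l-1},0,\dots)\big|\le\tfrac9{16}\tau_l\Delta_l^2 .
$$

Summing over $l$ bounds $|h|$ by $\frac9{16}\sum_l\tau_l\Delta_l^2$. Since $h$ is $2L$-smooth, (7) yields $\|\nabla h(\widehat w)\|^2\le\frac94L\sum_l\tau_l\Delta_l^2$.

Let $\mu_t$ be the mean of $\tilde G_t$ given the history including $\widehat w_t$. Averaging over the sample gives the same bound for $\|\mu_t-\nabla f(\widehat w_t)\|^2$. By Lemma 3 and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$,

$$
\mathbb E\|\mu_t-\nabla f(w_t)\|^2\le9L\tau\Delta^2+\tfrac92L\sum_l\tau_l\Delta_l^2 .
$$

Inserting this into (8) and telescoping proves the corollary. ∎
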